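# Routing in Rounds from the Outer Face, Without a Separating Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the routing-in-rounds problem, each train must choose one of at most $p$ given paths in a plane graph. The chosen paths must then be split into as few sets of vertex disjoint paths as possible. Flier, Mihalák, Schöbel, Widmayer and Zych gave a $p$-approximation when the terminals lie on the outer face and one cut separates the sources from the targets. We remove the second assumption. Suppose the outer boundary is divided into $q$ arcs, none containing both terminals of a train. We give a deterministic polynomial time algorithm with ratio $p\,(3\lceil\log_2 q\rceil-2)$, which is their ratio for $q=2$. The order $p\log q$ is optimal unless P = NP: for every $\varepsilon>0$, every $p$ and all sufficiently large $q$, the ratio $(1-\varepsilon)\max\{1,p-1\}\ln q$ is NP-hard to achieve.

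**Keywords and phrases** approximation, hardness, railways, routing, outerstring graphs

## 1 Introduction

Trains that use a common piece of track cannot pass through a station together. A dispatcher therefore has to pick an admissible route for every train and group the trains into conflict-free rounds. Flier et al. [7] model this task by paths in a plane graph. Their approximation algorithm handles stations with two ends, in which every train runs from one end to the other.

A junction has more ends, and a train may connect any two of them. The two-ended algorithm relies on the conflict graph being perfect, which fails for junctions. We determine, up to a constant factor, how the best approximation ratio depends on the number of ends and the number of routes per train.

### 1.1 Related Work

Our starting point is Theorem 9 of [7], the $p$-approximation for instances with a separating cut; see also the journal version [8]. For arbitrary terminals on the outer face, [7] proves APX-hardness and gives no approximation algorithm.

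The reduction in [7, Theorem 5] embeds vertex cover in $p$-uniform hypergraphs into instances with a separating cut. Hence a ratio $p-\varepsilon$ is NP-hard there for $p\ge4$, by a recent result of Karthik and Minzer [15]. The same holds for all $p\geq 2$ under the Unique Games Conjecture [17], of which a proof has been announced [19]. We therefore weaken the hypothesis of the theorem.

Paths that start on the outer face form an outerstring graph. Keil, Mitchell, Pradhan and Vatshelle [16] find a maximum weight independent set of such a graph in polynomial time from a polygonal representation. With greedy set cover, this gives the ratio $1+\ln k$ for $k$ trains. One can also split an instance with $q$ arcs into $\lceil q/2\rceil$ instances with a separating cut, which gives the ratio $\lceil q/2\rceil p$. We know of no better earlier bound.

Several of our tools are borrowed.

- The algorithm uses Fulkerson's matching model for chain partitions [9] and a greedy covering scheme in the manner of Wolsey [21].
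- Halving the boundary recursively is standard for coloring circle graphs [1, 3]. There, chords in different halves cannot meet. Our paths can, and Section 3 has to overcome this.
- Random constructions that remove short cycles from hard covering instances appear in [2, 13].
- Our drawing follows the function diagrams of Golumbic, Rotem and Urrutia [11], and the representation of Hasse diagrams as disjointness graphs of curves by Middendorf and Pfeiffer [18].

### 1.2 Problem Definition

An instance consists of a plane graph $G$ and $k$ *trains*. Train $i$ has terminals $s_i,t_i$ and a nonempty set $\mathcal P_i$ of at most $p$ paths from $s_i$ to $t_i$. A *round* is a set of pairwise vertex disjoint paths from $\bigcup_i\mathcal P_i$. We want a smallest family of rounds that contains a path of every train, and we denote its size by OPT. As in [7], the problem is called R-VDP-Out if all terminals lie on the outer face.

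We draw $G$ inside a disk and extend the paths of each train by two private pendant edges to the boundary circle, respecting the order of the terminals on the outer face. This changes no conflict. The terminals are now $2k$ distinct points of the circle, and a path meets the circle only at its ends.

A *division into $q$ ports* is a partition of the circle into $q$ arcs, numbered $0,\dots,q-1$ in cyclic order, such that no arc contains both terminals of a train. We consider two problems.

**R-VDP-Out($q$):** The instance comes with a division into $q$ ports.

**R-VDP-Adj($q$):** In addition, every train joins two ports with consecutive numbers $a$ and $a+1$.

For $q=2$, both coincide with the separating cut problem R-VDP-Sep of [7], up to exchanging the names $s_i$ and $t_i$. Every instance of R-VDP-Out has a division into at most $2k$ ports. One with the fewest ports is found by trying all $2k$ starting points and extending the arcs greedily.

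We write $[n]=\{1,\dots,n\}$.

### 1.3 Overview of the paper

Section 2 proves the lower bound, Theorem 7. Section 3 proves our main result, the approximation algorithm of Theorem 12. Table 1 compares the bounds.

| Problem | Earlier ratio | Ratio proved here | NP-hard ratio |
|---|---|---|---|
| Adj($q$) | $\min\{\lceil q/2\rceil p,\ 1+\ln k\}$ | $p\,(1+\ln(q-1))$ | $(1-\varepsilon)\,g\ln q$ |
| Out($q$) | the same | $p\min\{3\lceil\log_2q\rceil-2,\ 1.5+3.88\ln q\}$ | $(1-\varepsilon)\,g\ln q$ |

**Table 1.** The lower bounds hold for fixed $p$ and fixed $q\ge q_0(\varepsilon)$. Here $g=p$ if $p=1$ or $p\ge4$, and $g=p-1$ if $p\in\{2,3\}$.

Thus, for $p=1$ and for $p\ge4$, the approximation threshold of R-VDP-Adj($q$) is $(1+o(1))\,p\ln q$ as $q\to\infty$. For R-VDP-Out($q$) and these values of $p$, the leading constant lies between $1$ and $3.88$. We do not determine it.

## 2 R-VDP-Adj: Hardness of approximation

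In this section we multiply a gap of about $\ln q$ for set cover by a gap of about $p$ for hypergraph vertex cover. We use the following two known results.

▶ **Theorem 1** (Feige [6], Trevisan [20]). *For every $\varepsilon>0$ there is a constant $C$ such that the following is NP-hard for every sufficiently large fixed $b$, with $D=\lceil(\ln b)^C\rceil$. We are given a set cover instance with optimum $\tau$, an integer $z$, and a partition of the ground set into blocks of size at most $b$. Each block meets at most $D$ sets, and each set meets at most $D$ blocks. The task is to distinguish $\tau\le z$ from $\tau\ge(1-\varepsilon)z\ln b$.*

This is the reduction of [6, Section 4] with constant parameters, as in [20]. The block structure is read off from that construction. The blocks are its partition systems, one of $b$ points for each random string, and the sets are the triples (prover, question, answer). The number $k'$ of provers depends only on $\varepsilon$, and there are $\ell=O(\ln\ln b)$ repetitions. A block meets at most $k'4^\ell$ sets, and a set meets at most $15^{\ell/2}$ blocks.

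Call $g$ a *cover gap for $p$* if, for every $\delta>0$, 3SAT formulas can be mapped in polynomial time to hypergraphs $(W,\mathcal E)$ with nonempty edges of size at most $p$, such that:

- if the formula is satisfiable, some vertex cover has at most $(1+\delta)|W|/g$ vertices;
- otherwise, every vertex cover has at least $(1-\delta)|W|$ vertices.

The hypergraph with one vertex and one edge shows that $1$ is a cover gap for every $p$.

▶ **Theorem 2.** *For $p\ge3$, the number $p-1$ is a cover gap for $p$* (Dinur, Guruswami, Khot and Regev [5]). *For $p\ge4$, so is $p$* (Karthik and Minzer [15, Theorem 4.1]).

The vertex weights used in these papers are removed by the usual duplication of vertices.

### 2.1 Covering points by lines

A *line system with $m$ layers* consists of a set $X$ of points, each assigned a layer in $[m]$, and an indexed family of subsets called lines. We require that

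- every point lies on a line;
- a line has at most one point in each layer;
- the point–line incidence graph has no cycle of length at most $2m$.

We turn set cover instances into line systems by means of a gadget of constant size.

▶ **Lemma 3.** *For all $m,r$ there is a constant $c$ such that, for all sufficiently large $N$, there are permutations $\sigma_{\ell,\gamma}$ of $[N]$, for $\ell\in[m]$ and $\gamma\in[r]$, with the following properties.*

*(i) Let $H$ be the bipartite graph with sides $[r]\times[N]$ and $[m]\times[N]$ in which $(\gamma,i)$ is adjacent to $(\ell,\sigma_{\ell,\gamma}(i))$ for all $\ell$. At most $c$ vertices of $H$ lie on cycles of length at most $2m$.*

*(ii) Let $Y_1,\dots,Y_r\subseteq[N]$, let $\Lambda\subseteq[m]$, and let $\Gamma_\ell\subseteq[r]$ for $\ell\in\Lambda$. If $\bigcup_{\gamma\in\Gamma_\ell}\sigma_{\ell,\gamma}(Y_\gamma)=[N]$ for every $\ell\in\Lambda$, then*
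$$\sum_{\ell\in\Lambda}\ \prod_{\gamma\in\Gamma_\ell}\Bigl(1-\frac{|Y_\gamma|}{N}\Bigr)\le r .$$

**Proof.** Choose the permutations independently and uniformly, with $N\ge4m$. There are at most $((m+r)N)^s$ candidate cycles of length $s\le 2m$. Each is present with probability at most $(N-s)^{-s}\le(2/N)^s$. The expected number of vertices on short cycles is therefore bounded by a constant, which we call $c/2$. By Markov's inequality, (i) holds with probability at least $1/2$.

For (ii), fix the sets $Y_\gamma,\Lambda,\Gamma_\ell$. Write $\pi_\ell$ for the product belonging to $\ell$, and suppose that $\sum_{\ell\in\Lambda}\pi_\ell>r$. For fixed $\ell$, consider the indicators of the events $i\in\sigma_{\ell,\gamma}(Y_\gamma)$. They form a union of independent permutation distributions, so they are negatively associated [14]. The $N$ events "$i$ is covered" are increasing functions of disjoint groups of these indicators, and each has probability $1-\pi_\ell$. Hence they all occur with probability at most $(1-\pi_\ell)^N\le e^{-N\pi_\ell}$.

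Different values of $\ell$ are independent, so the hypothesis of (ii) holds with probability at most $e^{-rN}$. There are at most $2^{rN}(2^r+1)^m$ choices of the fixed sets. The probability that (ii) fails thus tends to $0$ as $N$ grows. ◀

▶ **Lemma 4.** *Fix $\varepsilon,b,D$, and put $K=\lceil D^3/\varepsilon\rceil$ and $m=D^2bK$. There is a constant $N$ such that every instance as in Theorem 1 can be transformed in polynomial time into a line system with $m$ layers, whose minimum number $\tau'$ of covering lines satisfies*
$$(1-2\varepsilon)N\tau\le\tau'\le N\tau .$$

**Proof.** Apply Lemma 3 with $r=D^2$ and a sufficiently large $N\ge cbDK/\varepsilon$. The permutations are found by exhaustive search in constant time. Let $n$ be the number of blocks. Since a set meets at most $D$ blocks, we have $n\le D\tau$.

Color the blocks greedily with $D^2$ colors so that blocks meeting a common set get different colors. Likewise, give each set $S$ a color $\gamma(S)\in[r]$ so that sets meeting a common block get different colors. For an element $u$ and $j\in[K]$, let $\lambda(u,j)\in[m]$ encode the color of the block of $u$, the position of $u$ in its block, and $j$.

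Create a point $(u,j,i)$ in layer $\lambda(u,j)$ for every $u$, every $j\in[K]$ and every $i\in[N]$. For each set $S$ and each $i\in[N]$, create the line
$$(S,i)=\{(u,j,\sigma_{\lambda(u,j),\gamma(S)}(i)) : u\in S,\ j\in[K]\}.$$
The points of a line lie in different layers. The lines through a point come from sets of different colors.

Let $L$ be the size of a minimum cover of these points by lines. Taking all $N$ lines of each set in an optimal set cover gives $L\le N\tau$.

Conversely, fix a cover by $L$ lines, and let $Y_S$ consist of those $i$ for which it contains $(S,i)$. The sets meeting a block $B$ have distinct colors. We can therefore apply Lemma 3(ii) to their sets $Y_S$, with $\Lambda=\{\lambda(u,j):u\in B,\ j\in[K]\}$ and $\Gamma_{\lambda(u,j)}=\{\gamma(S):u\in S\}$. This yields
$$K\sum_{u\in B}\prod_{S\ni u}(1-|Y_S|/N)\le D^2 .$$
Pick each set $S$ independently with probability $|Y_S|/N$. In expectation we pick $L/N$ sets and leave at most $nD^2/K\le\varepsilon\tau$ elements uncovered. Each of these can be covered by one more set. Hence $L\ge(1-\varepsilon)N\tau$.

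It remains to remove the short cycles. Map the point $(u,j,i)$ to the vertex $(\lambda(u,j),i)$ of $H$, and the line $(S,i)$ to $(\gamma(S),i)$. This is a homomorphism from the incidence graph to $H$ that is injective on every neighborhood. A cycle of length at most $2m$ is thus mapped to a closed walk without backtracking, which contains a cycle of $H$ of length at most $2m$.

Delete every point whose image lies on such a cycle of $H$. The result is a line system. We have deleted at most $c$ points for each pair $(u,j)$, and so at most $cnbK\le\varepsilon N\tau$ points in total. Therefore $L-\varepsilon N\tau\le\tau'\le L$. ◀

Call two points *collinear* if some line contains both. In particular, each point is collinear with itself.

▶ **Lemma 5.** *Let $x_0,\dots,x_s$ be points of a line system with strictly increasing layers. If consecutive points are collinear, and $x_0,x_s$ are collinear, then one line contains all of them. In particular, every nonempty set of pairwise collinear points lies on a line.*

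**Proof.** We may assume $s\ge1$. The hypothesis gives a closed walk $x_0,L_1,x_1,\dots,L_s,x_s,L_0,x_0$ in the incidence graph. Its length is $2(s+1)\le2m$, so its edges form a tree. A closed walk in a tree uses each edge an even number of times. Each $x_i$ is visited only once, so it is entered and left by the same edge. Hence all the $L_i$ coincide. ◀

### 2.2 From lines to paths

▶ **Lemma 6.** *Given a line system with $m$ layers and a hypergraph $(W,\mathcal E)$, one can construct in polynomial time an instance of* R-VDP-Adj($m+1$) *with the following properties. There is a train $(x,e)$ for each $x\in X$ and $e\in\mathcal E$, with one path $P(x,v,e)$ for each $v\in e$. Two distinct paths $P(x,v,e)$ and $P(x',v',e')$ are disjoint if and only if $v=v'$ and $x,x'$ are collinear.*

**Proof.** Call the pairs $a=(x,v)\in X\times W$ *nodes*. Draw an arc $(x,v)\to(x',v)$ whenever $x,x'$ are collinear and $x$ has the smaller layer. This defines an acyclic digraph.

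Let $J_\ell$ be the open interval $((\ell-1)/m,\ell/m)$, and put $\mu=1/(m(|X||W|+1))$. Give each node $a$ of layer $\ell$ a number $\beta(a)\in J_\ell$, so that the numbers $\beta(a)$ and $0,1/m,\dots,1$ are pairwise at least $\mu$ apart. Call a real function $f$ on the nodes *admissible* if
$$\mu/3\le f(a')-f(a)\le1-\mu/3\qquad\text{for every arc }a\to a'.$$
The admissible functions form a convex set that contains $\beta$.

*Separating nonadjacent nodes.* Let $a,a'$ be nonadjacent with $\beta(a)<\beta(a')$. We find an admissible $f$ with $f(a')-f(a)\notin[0,1]$. Define a function $\varphi$ as follows, where every node counts as reachable from itself.

- Suppose $a'$ is not reachable from $a$. Let $\varphi$ be $1$ on the nodes reachable from $a$, and $0$ elsewhere.
- Suppose $a'$ is reachable from $a$. Let $\varphi$ be $0$ on the nodes that reach $a$, $2$ on the nodes reachable from $a'$, and $1$ elsewhere.

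In both cases $\varphi$ never decreases along an arc. Nor does it increase by $2$. Otherwise the ends of that arc would be joined by a directed path through $a$ and $a'$, and Lemma 5 would make $a$ and $a'$ adjacent. It follows that $f=(2\varphi+\beta)/3$ is admissible. Moreover, $f(a')-f(a)<-1/3$ in the first case, and $f(a')-f(a)>4/3$ in the second.

By linear interpolation we obtain a piecewise linear family $F_y$, $0\le y\le2$, of admissible functions that passes through all these functions $f$. We arrange that $F_y=\beta$ for $y=0$ and for $y\ge1$.

*The curves.* We draw on the cylinder $(\mathbb R/\mathbb Z)\times[-1,2]$, whose coordinates we call angle and height. Identify the edges of $\mathcal E$ with the numbers $1,\dots,|\mathcal E|$, and put $\eta=\mu/(10|\mathcal E|)$.

Place the terminals of the trains $(x,e)$ of layer $\ell$ in $J_\ell\times\{-1\}$. The sources come first, in order of decreasing $e$, followed by the targets in order of increasing $e$. Cut the circle of height $-1$ at angle $0$, and also between the sources and the targets of each layer. This gives $m+1$ ports, and the trains of layer $\ell$ join ports $\ell-1$ and $\ell$.

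For $a=(x,v)$, the curve $P(x,v,e)$ has five parts:

1. a segment from its source to $(\beta(a)-e\eta,0)$, with angles in $J_\ell$;
2. an ascent along $(F_y(a)-e\eta,\,y)$ to height $1+e\eta$;
3. a horizontal segment of length $2e\eta$ to angle $\beta(a)+e\eta$;
4. a descent along $(F_y(a)+e\eta,\,y)$ to height $0$;
5. a segment to its target, again with angles in $J_\ell$.

Consider two distinct curves, with nodes $a$ and $a'$.

If $a=a'$, the curves are nested above height $0$. Their four segments below height $0$ appear in the same order at heights $-1$ and $0$. So the curves are disjoint.

If $a\to a'$, then at any common height $y\ge0$ their angles differ by a number between $\mu/3-\mu/5$ and $1-\mu/3+\mu/5$. Below height $0$ they lie over different intervals $J_\ell$. So again the curves are disjoint.

If $a,a'$ are distinct and nonadjacent, say with $\beta(a)<\beta(a')$, consider the difference of the angles of their ascents. It lies in $(0,1)$ at height $0$, and outside $[0,1]$ at some height in $(0,1)$. By continuity it takes an integer value, and the curves meet.

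Finally, view the cylinder as an annulus whose outer circle has height $-1$. Place vertices at the terminals, bends, crossings and ends of common stretches. There are polynomially many linear pieces, and each winds around the cylinder a bounded number of times. We obtain a plane graph of polynomial size. ◀

### 2.3 The reduction

▶ **Theorem 7.** *For every $\varepsilon>0$ there is a $q_0$ with the following property. For all fixed $q\ge q_0$ and $p\ge1$, and every cover gap $g$ for $p$, it is NP-hard to approximate* R-VDP-Adj($q$) *with at most $p$ paths per train within $(1-\varepsilon)\,g\ln q$. One may take $g=\max\{1,p-1\}$, and $g=p$ if $p\ge4$.*

**Proof.** It suffices to obtain the factor $(1-6\varepsilon)g\ln q$ for small $\varepsilon$. With $D$ from Theorem 1 and $m$ from Lemma 4, choose the largest $b$ for which $m+1\le q$. Since $m=b(\ln b)^{O(1)}$, we have $\ln b\ge(1-\varepsilon)\ln q$ once $q\ge q_0(\varepsilon)$. Put $\delta=\varepsilon/m$.

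From one 3SAT formula, construct both a line system (by Theorem 1 and Lemma 4) and a hypergraph $(W,\mathcal E)$ for the cover gap $g$. Apply Lemma 6, and append empty ports until there are $q$.

Suppose the formula is satisfiable. Take a vertex cover with at most $(1+\delta)|W|/g$ vertices, and a cover of $X$ by at most $Nz$ lines. For a vertex $v$ and a line $L$ of these covers, the paths $P(x,v,e)$ with $x\in L$ and $e\ni v$ form a round. These rounds serve all trains, so
$$\mathrm{OPT}\le(1+\varepsilon)|W|Nz/g .$$

Suppose the formula is unsatisfiable, and take an optimal solution. By Lemmas 5 and 6, each of its rounds uses a single vertex $v$, and its points lie on a line. Fix such a line for each round. Let $n_v$ be the number of rounds with vertex $v$, and let $X_v$ be the set of points on none of their lines. Then $\tau'\le n_v+|X_v|$.

For each point $x$, the set $\{v:x\notin X_v\}$ is a vertex cover, because every train $(x,e)$ is served. A line has at most $m$ points, so $|X|\le m\tau'$. Hence
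$$\sum_v|X_v|\le\delta|W||X|\le\varepsilon|W|\tau' .$$
Summing over $v$, we get
$$\mathrm{OPT}=\sum_v n_v\ge(1-\varepsilon)|W|\tau'\ge(1-\varepsilon)^2(1-2\varepsilon)|W|Nz\ln b .$$
The quotient of the two bounds exceeds $(1-6\varepsilon)g\ln q$. ◀

Some dependence on $q$ is thus unavoidable even without alternative paths. The same construction shows that the result of [7] does not extend to terminals on two faces.

▶ **Corollary 8.** *Unless* P = NP, R-VDP-Out *has no constant factor approximation, even for $p=1$. The same holds for $p=1$ when all sources lie on one face and all targets on another.*

**Proof.** For the first claim, let $q$ grow in Theorem 7 with $p=1$. For the second, keep only the ascents between heights $0$ and $1$ in Lemma 6, and add the circles at these two heights to the graph. By the proof of that lemma, the same pairs of curves meet. ◀

## 3 R-VDP-Out: Approximation

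We first assume that a path has been selected for every train, and convert a fractional schedule into an integral one. Afterwards we show how to select the paths.

Cut the boundary circle between ports $q-1$ and $0$. The terminals of a path $P$ then span an interval $I(P)$. Let $R(P)$ be the closed region bounded by $P\cup I(P)$. Write $P\prec Q$ if $R(P)\subseteq R(Q)\setminus Q$. This is a strict partial order, and its chains are rounds.

By the Jordan curve theorem, two disjoint paths behave in one of two ways. Either their intervals are disjoint, and then so are their regions. Or their intervals are nested, and then the paths are comparable, with the same order as their intervals.

### 3.1 One path per train

Let $\mathcal Q$ be the set of selected paths. A *fractional schedule of size $\rho$* is an explicit list of rounds $S\subseteq\mathcal Q$ with weights $z_S\ge0$ of sum $\rho$, such that each path lies in rounds of total weight at least $1$. We fix such a schedule.

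Suppose that $\mathcal Q$ is partitioned into *classes* $\mathcal Q_w$, where the intervals in one class have a common point. For every round $S$, the set $S\cap\mathcal Q_w$ is then a chain. If it is nonempty, we say that $w$ *occurs* in $S$, and we denote its largest element by $\operatorname{top}_w(S)$.

The algorithm opens rounds one by one. At first it only reserves regions in them, and it assigns paths to these regions at the very end. A *slot* of class $w$ is a copy of a path $Q\in\mathcal Q_w$. It stands for the reservation of $R(Q)$ for one chain of this class.

For the current slots of class $w$, define a bipartite graph $B_w$. Its left side is $\mathcal Q_w$. Its right side consists of a second copy of $\mathcal Q_w$ and the slots. A left vertex $P$ is adjacent to the right copy of $Q$ if $P\prec Q$, and to a slot $Q$ if $P\preceq Q$.

The *deficiency* $d_w$ is the number of left vertices missed by a maximum matching of $B_w$. If $d_w=0$, the matching gives each path a private successor, which is a larger path or a slot. It therefore partitions $\mathcal Q_w$ into chains, each lying in the region of its own slot.

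Call $Q\in\mathcal Q_w$ *useful* if adding a slot $Q$ lowers $d_w$ by one.

▶ **Lemma 9.** *For any slots of class $w$, the rounds $S$ in which $w$ occurs and $\operatorname{top}_w(S)$ is useful have total weight at least $d_w$. In particular, $d_w\le\rho$.*

**Proof.** Fix a maximum matching of $B_w$. Let $L$ be the set of left vertices reachable by alternating paths from unmatched left vertices, including those vertices themselves. Every neighbor of $L$ is matched to a vertex of $L$. So $L$ has at most $|L|-d_w$ neighbors.

Let $A$ be the antichain of $\prec$-minimal elements of $L$. The right copy of each element of $L\setminus A$ is a neighbor of $L$. Hence $|A|\ge d_w$.

If a round $S$ contains some $P\in A$, then a new slot $\operatorname{top}_w(S)$ is adjacent to $P$ and completes an augmenting path. So $\operatorname{top}_w(S)$ is useful. No round contains two elements of $A$, because $S\cap\mathcal Q_w$ is a chain. The rounds meeting $A$ therefore have total weight at least $|A|$. ◀

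Two slots can share a round if their regions are disjoint. The useful tops of a round may be nested, however, so we cannot always reserve them all. We give the classes weights such that this costs only a constant factor.

▶ **Lemma 10.** *Let the classes have positive integer weights $c_w$ of sum $c$, and let $1\le\kappa\le c$. Suppose that for every round $S$ and every set $U$ of classes occurring in $S$, we can find in polynomial time a subset $U'\subseteq U$ such that*

- *the regions $R(\operatorname{top}_w(S))$, $w\in U'$, are pairwise disjoint, and*
- *$\sum_{w\in U'}c_w\ge\frac1\kappa\sum_{w\in U}c_w$.*

*Then we can partition $\mathcal Q$ in polynomial time into at most $\kappa\rho\,(1+\ln(c/\kappa))$ rounds.*

**Proof.** Start without slots, and let $\Phi=\sum_wc_wd_w$. By Lemma 9, initially $\Phi\le c\rho$. Repeat the following step while $\Phi>0$.

For each round $S$ of the fractional schedule, let $U_S$ be the set of classes that have a useful top in $S$. Let $U'_S$ be the subset given by the hypothesis. By Lemma 9,
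$$\sum_Sz_S\sum_{w\in U'_S}c_w\ \ge\ \frac1\kappa\sum_w c_w\sum_{S:\,w\in U_S}z_S\ \ge\ \frac{\Phi}{\kappa}.$$
Choose an $S$ for which $U'_S$ has the largest weight. Open a new round and give it the slots $\operatorname{top}_w(S)$, $w\in U'_S$.

These slots belong to different classes, so $\Phi$ drops by the weight of $U'_S$. This weight is an integer and is at least $\Phi/(\kappa\rho)>0$. The drop is therefore at least $\psi(\Phi)$, where $\psi(x)=\max\{1,x/(\kappa\rho)\}$.

Since $\psi$ is nondecreasing, the integral of $1/\psi$ over the values passed in one step is at least $1$. The number of steps is thus at most
$$\int_0^{c\rho}\frac{dx}{\psi(x)}=\kappa\rho\,\bigl(1+\ln(c/\kappa)\bigr).$$
It is also at most $|\mathcal Q|$, since each step lowers $\sum_wd_w$. A step needs polynomially many matching computations.

At the end all deficiencies are zero. Partition each class into chains by a maximum matching, and put each chain into the round that owns its slot. Paths of one chain are disjoint. Different chains of one round lie in disjoint regions. ◀

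▶ **Theorem 11.** *Let $q\ge2$, let $h=\lceil\log_2q\rceil$, and let $\kappa=\sum_{j=0}^{h-1}3^{-j}$. For* R-VDP-Out($q$), *a fractional schedule of size $\rho$ can be converted in polynomial time into a partition of $\mathcal Q$ into at most*
$$\kappa\,\bigl(1+(h-1)\ln6\bigr)\,\rho$$
*rounds. For* R-VDP-Adj($q$), *at most $(1+\ln(q-1))\rho$ rounds suffice.*

**Proof.** Write the port numbers as binary strings of length $h$. The class of a path is the longest common prefix $w$ of its two ports, so $|w|<h$. Some classes may be empty. The intervals of class $w$ lie within the ports with prefix $w$. They all contain the point that separates the ports with prefix $w0$ from those with prefix $w1$.

Put $c_w=6^{h-1-|w|}$. The classes with prefix $w$, including $w$ itself, have total weight
$$c_w\sum_{j=0}^{h-1-|w|}2^j6^{-j}\le\kappa c_w .$$
For the empty string this holds with equality, so $c=\kappa6^{h-1}$.

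Given $S$ and $U$, let $U'$ consist of the members of $U$ that have no proper prefix in $U$. Every member of $U$ has a prefix in $U'$. Hence $U'$ carries at least a $1/\kappa$ fraction of the weight of $U$. Different members of $U'$ use disjoint sets of ports. Their tops in $S$ are disjoint paths with disjoint intervals, so their regions are disjoint. Lemma 10 gives the first bound.

For R-VDP-Adj($q$), use one class of weight $1$ for each of the $q-1$ pairs of consecutive ports. Intervals from different classes are never nested. Disjoint paths from different classes therefore have disjoint regions. Lemma 10 applies with $U'=U$, $\kappa=1$ and $c=q-1$. ◀

### 3.2 Up to $p$ paths per train

The linear program of [7] bounds the load of cliques, which suffices for perfect conflict graphs. We use a variable for every round instead:
$$\text{(LP)}\qquad\min\sum_Sy_S\quad\text{s.t.}\quad\sum_{S:\,S\cap\mathcal P_i\ne\emptyset}y_S\ge1\ \ (i\in[k]),\qquad y\ge0 .$$
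Its value $r^*$ is at most OPT.

To separate the dual constraints, we must find a round of maximum weight, where each path has the dual weight of its train. Keil et al. [16] compute a maximum weight independent set of an outerstring graph in time $O(s^3)$, given a polygonal representation with $s$ segments. A polygonal drawing of $G$ in the disk gives such a representation of polynomial size. To obtain it, run the paths as parallel strands along the edges, let them cross pairwise near each shared vertex, and stop them just before their targets.

By the equivalence of separation and optimization [12], we can therefore compute in polynomial time an optimal solution of (LP) with polynomially many nonzero variables. We then select paths by the rule of [7].

▶ **Theorem 12.** *Let $p\ge1$ and $q\ge2$ be part of the input. With at most $p$ paths per train,* R-VDP-Out($q$) *can be approximated in deterministic polynomial time within*
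$$p\cdot\min\{\,3\lceil\log_2q\rceil-2,\ \ 1.5+3.88\ln q\,\},$$
*and* R-VDP-Adj($q$) *within $p\,(1+\ln(q-1))$. For $q=2$ both ratios equal $p$.*

**Proof.** Compute an optimal solution $y$ of (LP), and call $\sum_{S\ni P}y_S$ the load of the path $P$. The loads in $\mathcal P_i$ sum to at least $1$, so some $P_i\in\mathcal P_i$ has load at least $1/p$. Let $\mathcal Q=\{P_1,\dots,P_k\}$.

Restrict every round to $\mathcal Q$ and multiply its weight by $p$. This gives a fractional schedule of size $pr^*\le p\cdot\mathrm{OPT}$, to which we apply Theorem 11. The bound for R-VDP-Adj($q$) follows at once.

For R-VDP-Out($q$), it remains to estimate $\alpha_h=\kappa(1+(h-1)\ln6)$. We have $\alpha_1=1$ and $\alpha_2=\frac43(1+\ln6)<4$. For $h\ge3$, the inequality $\kappa<3/2$ gives
$$\alpha_h<1.5+2.69(h-1)\le3h-2 .$$
Finally, $h-1<\log_2q$ and $1.5\ln6/\ln2<3.88$ give $\alpha_h<1.5+3.88\ln q$. ◀
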